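\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\br}{\underline{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\inte}{int}

\begin{document}
\title{Excitation, Memory, and Arithmetic Cost in Deterministic Hybrid Finite Time Parameter Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much computation is needed to recover the $n$ parameters of a sampled linear regression model in finite time. The estimators considered are deterministic. They update $O(n^\mu)$ real states at each sample by arithmetic operations, exponentials, logarithms and comparisons, and they perform an arbitrary jump, free of charge, at the end of each excitation window. Without noise, the estimate must be exact after $\lceil n^\beta\rceil$ exciting windows, for every window length and every positive excitation level. For $0\le\beta\le1$ and $\mu\ge2-\beta$, we prove that the optimal exponent of the number of operations per sample is $\omega(\mu-1,1,1-\beta)-\mu+1$, where $\omega(\cdot,\cdot,\cdot)$ is the exponent of rectangular matrix multiplication. The exponent is the same if the estimator only has to halve the initial uncertainty. With quadratic memory, the exponent one of the gradient algorithm is therefore attainable if and only if $\beta\ge1-\alpha$, where $\alpha$ is the dual exponent of matrix multiplication. The recently announced value $\alpha=1/2$ places this threshold at $\sqrt n$ windows. The lower bound uses long and very weakly exciting windows. The upper bound is attained by an explicit estimator whose noise gain is polynomial in the number of windows and the inverse excitation level.
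\end{abstract}

\section{INTRODUCTION}

The gradient algorithm estimates the $n$ parameters of a linear regression model with $O(n)$ operations per sample, but its exponential convergence rests on persistence of excitation (PE)~\cite{NA}. Regressor filtering~\cite{Kr}, concurrent learning~\cite{CL} and dynamic regressor extension and mixing~\cite{DREM} lead to estimators that need less excitation. They pay for it by manipulating $n\times n$ matrices, which limits their use in high dimension.

Saoud, Johnson and Sanfelice~\cite{SJS} suggest that a hybrid design avoids this price; see also~\cite{JSS}. Their estimator runs two gradient flows over one exciting interval and then jumps to the exact parameter. They count $O(n)$ operations per time step during flows and assign all matrix computations to the jumps, which are rare. The jump, however, uses state transition matrices that depend on the regressor over the whole interval. If the regressor is known in advance, these can be precomputed. If it is revealed online, the flows have to collect whatever the jump needs. This raises two questions. Can any estimator have flows as cheap as the gradient algorithm and be exact after one exciting interval? If not, how many exciting intervals does it need?

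This paper answers both questions in terms of the exponents of matrix multiplication, for deterministic estimators operating on sampled data. Time is divided into windows. We charge one unit for each real operation during flows and nothing for the jump at the end of a window. Let $\chi(\mu,\beta)$ be the optimal exponent of the cost per sample among estimators that update $O(n^\mu)$ real states during flows and are exact after $\lceil n^\beta\rceil$ exciting windows. The designer knows the window length and the excitation level, but the cost bound has to hold for all their values. Our main result (Theorem~\ref{thm:law}) is
\begin{equation}\label{eq:law}
\chi(\mu,\beta)=\omega(\mu-1,\,1,\,1-\beta)-\mu+1,\qquad 0\le\beta\le1,\quad \mu\ge2-\beta .
\end{equation}
Informally, with memory $m$ and $J$ windows, processing $m/n$ samples costs as much as multiplying an $(m/n)\times n$ matrix by an $n\times(n/J)$ matrix. The same exponent is needed merely to halve the initial uncertainty.

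With quadratic memory and one window, the exponent is $\omega-1$. Flows of cost $O(n)$ in this setting would thus imply $\omega=2$. The exponent falls to one exactly at $n^{1-\alpha}$ windows, where $\alpha$ is the dual exponent. Preprints from late 2026 give $\alpha=1/2$~\cite{Uz,Thin}. Granting that value, one window is not enough, and the threshold is $\sqrt n$ windows. Our theorems do not depend on these preprints. The lower bound is a worst case statement that uses very weak excitation, and Remark~\ref{rem:weak} explains why this is unavoidable in our model.

Several lines of work are close to ours. Lower bounds for streaming regression in~\cite{DKS,SSV,OAImem} concern bits of memory and numbers of samples, and do not restrict computation. Jiang, Peng and Weinstein~\cite{JPW} prove, under the online matrix--vector conjecture, that maintaining a high accuracy least squares solution after every sample takes $n^{2-o(1)}$ time per sample. That bound does not cover our problem, where the data are consistent and the estimate is due only at a jump. B\"urgisser, Karpinski and Lickteig~\cite{BKL} show that several static problems, such as computing a kernel, are as hard as matrix multiplication. Related bounds for real decision problems and for polynomials vanishing on low rank matrices are due to Lickteig~\cite{Li} and Andrews~\cite{An}; see~\cite{BGGW} for deterministic verification of matrix products. From this literature we take the idea of extracting a matrix product by differentiating a computation. The use of Borel fixed points for border rank is also known~\cite{CHL}.

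The difficulty here is that an estimator need not compute any prescribed function during a window. It may form nonlinear summaries, choose them adaptively, and combine them across windows by arbitrary jumps. We show that a cheap flow cannot watch many directions at once. In all the other directions, excitation can be inserted without changing the state of the estimator at all. A window can then be fully exciting and still reveal only a few coordinates of the parameter.

Section~\ref{sec:pre} sets up the model. Section~\ref{sec:up} constructs the estimator, and Section~\ref{sec:low} proves the lower bound and~\eqref{eq:law}. Measurement noise is treated in Section~\ref{sec:noise}, and Section~\ref{sec:ex} gives examples. Two auxiliary lemmas are proved in the Appendix.

\section{Preliminaries}\label{sec:pre}

\textbf{Notations:} We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $|\cdot|_1$ for the $\ell_1$ norm, $M^\dagger$ for the pseudoinverse, and $\succeq$ for the positive semidefinite order. A box is a product of nonempty bounded open intervals. For a signal $w$, $|w|_\infty:=\sup_t|w_t|$.

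\subsection{Linear Regression and Excitation Conditions}
We consider the sampled model
\begin{equation}\label{eq:model}
y_t=\phi_t^\top\theta^*+w_t,\qquad |\phi_t|\le1,\qquad t=1,2,\dots,
\end{equation}
where $\theta^*\in\R^n$ is unknown and $(\phi_t,y_t)$ is revealed at time $t$. Except in Section~\ref{sec:noise}, $w=0$. Given a window length $T$, window $j$ consists of the times $(j-1)T<t\le jT$, and
\[
G_j:=\frac1T\sum_{t=(j-1)T+1}^{jT}\phi_t\phi_t^\top .
\]
\begin{definition}
Window $j$ is $\eta$-exciting if $G_j\succeq\eta I$. Given $T$, $J$ and $\eta>0$, data generated by~\eqref{eq:model} are admissible if $w=0$, $|\theta^*|\le1$, and the first $J$ windows are $\eta$-exciting.
\end{definition}
The case $J=1$ is excitation over a finite interval. If all windows are $\eta$-exciting, the regressor is PE.

\subsection{Hybrid Estimators}
A \emph{computation tree} is a finite rooted tree with real inputs. An operand is an input, a result computed earlier on the path, or an arbitrary real constant. An internal node either applies one of $+,-,\times,/,\exp,\log$ to operands, or branches three ways on the sign of an operand. Each leaf returns a list of operands. Every operation must be defined on all inputs that reach it. The \emph{outcome} of an input is the pair formed by the leaf reached and the vector returned. Real powers, saturations and sign functions take a bounded number of nodes.

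\begin{definition}\label{def:est}
An estimator with memory $m$ has a state $(z,q)\in\R^m\times\mathcal Q$, where $\mathcal Q$ is an arbitrary set, and a fixed initial state.
\begin{itemize}
\item Flows: at time $t$, a computation tree determined by $q$ is run on $(z,\phi_t,y_t)$. The vector returned is the new $z$, and the leaf reached determines the new $q$.
\item Jumps: at the end of window $j$, an arbitrary map is applied to $(z,q)$. The estimate $\hat\theta_j$ is an arbitrary function of the resulting state.
\end{itemize}
A flow step is charged $n$ for reading the sample, plus the number of internal nodes visited. The estimator has cost $c$ if, on all admissible data, the charges in each of the first $J$ windows add up to at most $cT$.
\end{definition}
The logic variable $q$ can hold the time, the results of all past comparisons, and any number of reals written at jumps. Only the real states that flows carry from one sample to the next count as memory. Since the cost is an average, occasional expensive steps, event triggered or not, are allowed.

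\subsection{Problem Formulation}
An estimator is \emph{exact} if $\hat\theta_J=\theta^*$ on all admissible data. It is \emph{halving} if $|\hat\theta_J-\theta^*|\le1/2$ on all admissible data. The constant estimate $0$ has error at most $1$.

\begin{problem}
Find the infimum $\chi(\mu,\beta)$ of the numbers $\tau$ with the following property. There is a constant $C$ such that, for all $n,T\ge1$ and $\eta>0$, with $J=\lceil n^\beta\rceil$, some exact estimator has memory at most $Cn^\mu$ and cost at most $Cn^\tau$. Find also the corresponding infimum $\chi_{1/2}(\mu,\beta)$ for halving estimators.
\end{problem}

\subsection{Preliminaries on Matrix Multiplication and Definable Sets}
A complex bilinear map has rank at most $r$ if it can be written as $(x,x')\mapsto\sum_{i=1}^ra_i(x)b_i(x')c_i$, with linear forms $a_i,b_i$ and vectors $c_i$. It has \emph{border rank} at most $r$ if it is a limit of such maps. Let $\br(k,n,s)$ be the border rank of the product of a $k\times n$ matrix by an $n\times s$ matrix, and let $\mathsf M(k,n,s)$ be the number of arithmetic operations needed for this product over $\R$.

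We use the following standard facts~\cite{BCS,LR}. Border rank is subadditive and does not increase under composition with linear maps. The maps of border rank at most $r$ form a Zariski closed set. The exponent
\[
\omega(a,b,c):=\inf\{\tau:\ \br(\lceil n^a\rceil,\lceil n^b\rceil,\lceil n^c\rceil)=O(n^\tau)\}
\]
is symmetric, continuous and nondecreasing, and it is unchanged if $\br$ is replaced by $\mathsf M$. One writes $\omega:=\omega(1,1,1)$ and $\alpha:=\max\{c\in[0,1]:\omega(1,1,c)=2\}$.

A set or map is \emph{definable} if it is described by a first order formula over $(\R,+,\times,<,\exp)$ with real parameters. This structure is o-minimal~\cite{Wi}, which has the following consequences~\cite{vdD,DM}.
\begin{itemize}
\item A definable family of nonempty sets has a definable selection (definable choice).
\item A definable real function of $\eps>0$ has a limit in $[-\infty,\infty]$ as $\eps\to0$.
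\item Definable sets and maps admit $C^2$ cell decompositions. A definable set of dimension $d$ coincides, near some of its points, with a $C^2$ submanifold of dimension $d$.
\item Dimension does not increase under definable maps. If all fibers of a definable surjection have dimension $d$, then the dimension of the domain exceeds that of the image by $d$.
\end{itemize}

\section{A Hybrid Finite Time Estimator with Adjustable Cost}\label{sec:up}

\subsection{Constant Unknown Parameter}
Fix $1\le s\le n$. The estimator $\mathcal H_s$ collects $s$ equations in each window, in the directions about which it knows least. Set $M_0=0\in\R^{n\times n}$ and $\zeta_0=0\in\R^n$. The columns of $V_j\in\R^{n\times s}$ are orthonormal eigenvectors of $M_{j-1}$ for its $s$ smallest eigenvalues. During window $j$, starting from $Y=0$ and $d=0$, the flow is
\begin{equation}\label{eq:flow}
\psi_t=V_j^\top\phi_t,\qquad Y\leftarrow Y+\phi_t\psi_t^\top,\qquad d\leftarrow d+\psi_ty_t .
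\end{equation}
At the end of the window, with $Y_j:=Y/T$ and $d_j:=d/T$, the jump is
\begin{equation}\label{eq:jump}
M_j=M_{j-1}+Y_jY_j^\top,\qquad \zeta_j=\zeta_{j-1}+Y_jd_j,\qquad \hat\theta_j=M_j^\dagger\zeta_j .
\end{equation}
The quantities $M_j$, $\zeta_j$ and $V_j$ are constant during flows and are kept in $q$, where they take $O(n^2)$ reals. The signal $\psi_t$ is an instrumental variable~\cite{SS}, redesigned at each jump. The level $\eta$ is not used.

\begin{theorem}\label{thm:up}
Let $w=0$. For $\mathcal H_s$, the error $|\hat\theta_j-\theta^*|$ is nonincreasing, and it is zero as soon as $\lceil n/s\rceil$ of the matrices $G_1,\dots,G_j$ are positive definite. For each $k\ge1$, $\mathcal H_s$ can be implemented with memory $O(n(k+s))$ and cost
\begin{equation}\label{eq:upcost}
O\Big(n+\frac{\mathsf M(k,n,s)+\mathsf M(n,k,s)+ns}{k}\Big).
\end{equation}
\end{theorem}
\begin{proof}
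We have $Y_j=G_jV_j$ and $d_j=Y_j^\top\theta^*$, so $\zeta_j=M_j\theta^*$. Hence $\theta^*-\hat\theta_j$ is the orthogonal projection of $\theta^*$ onto
\[
\ker M_j=\ker M_{j-1}\cap\ker Y_j^\top ,
\]
and its norm is nonincreasing. If $G_j$ is positive definite, so is $Y_j^\top V_j=V_j^\top G_jV_j$, and $Y_j^\top$ is injective on $\range V_j$. By the choice of $V_j$, one of the subspaces $\range V_j$ and $\ker M_{j-1}$ contains the other. The dimension of the kernel therefore drops by $\min\{s,\dim\ker M_{j-1}\}$, which proves the first claim.

For the implementation, buffer $k$ consecutive samples as $X\in\R^{k\times n}$ and $\mathbf y\in\R^k$. When the buffer is full, compute $\Psi=XV_j$, add $X^\top\Psi$ to $Y$, and add $\Psi^\top\mathbf y$ to $d$. A last incomplete buffer is processed at the jump. This gives~\eqref{eq:upcost}.
\end{proof}

\begin{remark}
The proof only needs $V_j$ to have rank $s$ and a range that contains, or is contained in, $\ker M_{j-1}$. Such a matrix and the update~\eqref{eq:jump} can be computed with $O(n^3)$ arithmetic operations and comparisons. For long windows, the upper bound thus does not rely on jumps being free.
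\end{remark}

\subsection{Piecewise Constant Unknown Parameter}
Suppose that all $G_j$ are positive definite. Restart $\mathcal H_s$ every $J=\lceil n/s\rceil$ windows, and hold the estimate of the last completed cycle. At time $t\ge2JT$, that cycle lies within $(t-2JT,t]$. By Theorem~\ref{thm:up}, the held estimate is exact from $2JT$ samples after a parameter change until the next change. For $s=n$, this is the delay of two periods obtained in~\cite{SJS}.

\section{Optimality of the Estimator}\label{sec:low}

Until Theorem~\ref{thm:law}, we fix
\begin{equation}\label{eq:par}
n\ge12,\qquad m\ge n,\qquad p:=\lfloor n/12\rfloor,\qquad k:=\lceil m/p\rceil,\qquad N:=kn,
\end{equation}
and let $1\le s\le p$. A block of $k$ regressors is written as the rows of a matrix $X\in\R^{k\times n}\simeq\R^N$. For an integer $\ell$, consider all invertible real matrices $H$ of size at least $N$ with at most $\ell$ nonzero entries. Let $\mathcal S_\ell$ be the closure of the set of leading $N\times N$ blocks of their inverses. We write such a block as $\iota^\top H^{-1}\iota$, where $\iota$ is the inclusion of the first $N$ coordinates. Since $H$ has size at most $\ell$, the set $\mathcal S_\ell$ is definable. Its elements act on $\R^{k\times n}$.

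The set $\mathcal S_\ell$ links estimators to matrix multiplication. Lemma~\ref{lem:proj} in the Appendix shows that it contains the tangent projectors of limits of sets defined by short computations. The next proposition shows that its elements of large rank cannot enforce $s$ generic linear constraints on every row of a block.

\subsection{A Subspace That Is Expensive to Watch}

\begin{proposition}\label{pro:U}
Suppose that $8\ell<\br(k,n,s)$. Then there is a subspace $U\subset\R^n$ of dimension $p$ with the following property. If $V\in\R^{n\times s}$ has rank $s$ and columns in $U$, and if $P\in\mathcal S_\ell$ has rank at least $k(n-2p)$, then $(PX)V\ne0$ for some $X\in\R^{k\times n}$.
\end{proposition}
\begin{proof}
Let $\mathcal V$ be the definable set of all $V\in\R^{n\times s}$ for which some $P\in\mathcal S_\ell$ of rank at least $k(n-2p)$ satisfies
\begin{equation}\label{eq:PV}
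(PX)V=0\qquad\text{for all }X .
\end{equation}
It suffices to show that $\dim\mathcal V<s(n-p)$. Indeed, the $p$-dimensional subspaces that contain the range of a given $V$ of rank $s$ form a set of dimension $(p-s)(n-p)$. Those that contain the range of some $V\in\mathcal V$ of rank $s$ then form a set of dimension less than $p(n-p)$, which is not the whole Grassmannian. Assume therefore that $\dim\mathcal V\ge s(n-p)$.

\emph{Step 1: a restricted matrix product.} By cell decomposition and definable choice, there are a box $Q\subset\R^{\dim\mathcal V}$, a definable $C^1$ immersion $v\mapsto V(v)$ of $Q$ into $\mathcal V$, and a definable $C^1$ map $v\mapsto P(v)$ that witnesses $V(v)\in\mathcal V$. Choose definably an invertible $H(v,\eps)$ with at most $\ell$ nonzero entries such that $P_\eps(v):=\iota^\top H(v,\eps)^{-1}\iota$ is within $\eps$ of $P(v)$. By Lemma~\ref{lem:omin}, we may shrink $Q$ and the range of $\eps$ so that $H$ is $C^1$ with constant size and support, and there is $v_0\in Q$ with $DP_\eps(v_0)\to DP(v_0)$. At $v_0$, with standard basis vectors $\mathbf e_a$,
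\[
DP_\eps[\xi]X=-\sum_{(a,b)\in\operatorname{supp}H}DH_{ab}[\xi]\;\big(\mathbf e_b^\top H^{-1}\iota X\big)\;\iota^\top H^{-1}\mathbf e_a .
\]
This bilinear map of $(\xi,X)$ has rank at most $\ell$, so $(\xi,X)\mapsto DP[\xi]X$ has border rank at most $\ell$. Differentiating~\eqref{eq:PV} at $v_0$ gives
\[
(PX)\,DV[\xi]=-(DP[\xi]X)\,V .
\]
Set $\mathcal A:=\range P(v_0)\subset\R^{k\times n}$ and $\mathcal C:=\range DV(v_0)\subset\R^{n\times s}$. Composing with linear right inverses of $P(v_0)$ and $DV(v_0)$ on these subspaces shows that matrix multiplication restricted to $\mathcal A\times\mathcal C$ has border rank at most $\ell$. The codimensions of $\mathcal A$ and $\mathcal C$ are at most $2kp$ and $sp$.

\emph{Step 2: a full matrix product.} Consider all pairs of complex subspaces, of the same dimensions as $\mathcal A$ and $\mathcal C$, on which matrix multiplication has border rank at most $\ell$. They form a nonempty Zariski closed subset of a product of Grassmannians, as one sees in local frames. This set is invariant under
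\[
(A,C)\mapsto(g_1A\Delta^{-1},\ \Delta Cg_2^\top),
\]
where $g_1,g_2$ are invertible upper triangular matrices and $\Delta$ is an invertible diagonal matrix. A connected solvable linear algebraic group acting on a nonempty projective variety has a fixed point~\cite[Theorem~10.4]{Bo}. We may thus assume that $\mathcal A$ and $\mathcal C$ are invariant.

Invariance under row and column scalings implies that both subspaces are spanned by matrix units. By triangular invariance, $\mathcal A$ consists of the matrices whose $i$th column is supported on its first $a_i$ entries, and $\mathcal C$ consists of those whose $i$th row is supported on its first $c_i$ entries, for some integers $a_i,c_i$. The codimension bounds read
\[
\sum_{i=1}^n(k-a_i)\le2kp,\qquad\sum_{i=1}^n(s-c_i)\le sp .
\]
So $a_i<k/2$ for at most $4p$ indices, and $c_i<s/2$ for at most $2p$ indices. At least $n-6p\ge n/2$ indices remain. Restricting to them gives $\br(\lceil k/2\rceil,\lceil n/2\rceil,\lceil s/2\rceil)\le\ell$. Block multiplication then gives $\br(k,n,s)\le8\ell$, a contradiction.
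\end{proof}

\subsection{Excitation That Leaves the State Unchanged}
Let $\mathcal B\subset\R^{k\times n}$ be the set of blocks whose rows have norm at most one.

\begin{proposition}\label{pro:block}
Let $L\ge0$ be an integer such that $\ell:=7L+15kn$ satisfies $8\ell<\br(k,n,s)$. Let $U$ be given by Proposition~\ref{pro:U}, and let $\mathcal B_0\subset\mathcal B$ consist of the blocks with rows in $U^\perp$. There is $\eps\in(0,1)$ such that every computation tree of depth at most $L$, with inputs $(X,\mathbf y)\in\R^{k\times n}\times\R^k$ and $m$ outputs, admits a block $X_0\in\mathcal B_0$ with the following property. For each $\theta\in U$ and each $V\in\R^{n\times s}$ with orthonormal columns in $U$, there is $X\in\mathcal B$ such that
\begin{itemize}
\item the inputs $(X,X\theta)$ and $(X_0,0)$ have the same outcome;
\item some row of $XV$ has norm at least $\eps$.
\end{itemize}
\end{proposition}
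\begin{proof}
Suppose that there is a counterexample tree for every $\eps\in(0,1)$. Apart from the values of their constants, there are finitely many trees of depth at most $L$. A counterexample for $\eps$ is also one for all larger values, so a single tree shape provides counterexamples for all $\eps$. Being a counterexample is a first order condition on $\eps$ and the constants. We may therefore choose the constants as definable functions of $\eps$.

\emph{Step 1: a large set of blocks with one outcome.} Fix linear coordinates on the space of blocks with rows in $U^\perp$, which has dimension $k(n-p)$. Take a box $Q$ in this space with $\overline Q\subset\inte\mathcal B$. By Lemma~\ref{lem:omin}(i), after shrinking $Q$ and the range of $\eps$, all inputs $(X,0)$ with $X\in Q$ follow one path, with the same signs of all denominators, for all $\eps$. The vector returned is then a smooth function $F_\eps:Q\to\R^m$. Shrinking again, we may assume that $DF_\eps$ has constant rank $\rho\le m$, and that one fixed $\rho\times\rho$ minor always has the largest absolute value among all such minors.

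Write $X=(a,b)$, where $b\in\R^\rho$ collects the coordinates of the columns of this minor, and let $\widetilde F_\eps$ collect the components of its rows. Let $X_0=(a_0,b_0)$ be the center of $Q$, and let $2r$ be the shortest side of $Q$. Given $a$ with $|a-a_0|_1<r$, move from $a_0$ to $a$ along a segment and solve
\[
\dot b=-(\partial_b\widetilde F_\eps)^{-1}\partial_a\widetilde F_\eps\,\dot a
\]
from $b_0$. By Cramer's rule, the entries of the matrix multiplying $\dot a$ have absolute value at most one. Each coordinate of $b$ thus moves by at most $|a-a_0|_1$, and the solution exists along the whole segment and stays in $Q$. All rows of $DF_\eps$ are combinations of the rows of $D\widetilde F_\eps$, so $F_\eps$ is constant along the solution. If $\rho=0$, then $F_\eps$ is constant on $Q$. In either case, for all small $\eps$,
\begin{equation}\label{eq:fiber}
|a-a_0|_1<r\quad\Longrightarrow\quad F_\eps(a,b)=F_\eps(X_0)\ \text{ for some $b$ with }(a,b)\in Q .
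\end{equation}

\emph{Step 2: passage to the limit.} Since the tree is a counterexample, the required property fails at $X_0$ for some $\theta_\eps$ and $V_\eps$, which we choose definably. Then $V_\eps$ converges to a matrix $V_0$ with orthonormal columns in $U$. Let $Z_\eps$ be the set of all $X\in\R^{k\times n}$ such that $(X,X\theta_\eps)$ follows the fixed path, with the fixed signs of denominators, and returns $F_\eps(X_0)$. Define
\begin{equation}\label{eq:Z0}
Z_0:=\{X:\ \lim_{\eps\to0}\dist(X,Z_\eps)=0\}.
\end{equation}
The limit exists for each $X$, so $Z_0$ contains every cluster point of points $X_\eps\in Z_\eps$ as $\eps\to0$.

For $X\in Z_\eps\cap\mathcal B$, all rows of $XV_\eps$ have norm less than $\eps$. Hence $XV_0=0$ on $Z_0\cap\inte\mathcal B$. The blocks in~\eqref{eq:fiber} satisfy $X\theta_\eps=0$, so they belong to $Z_\eps$. By compactness, the projection of $Z_0\cap\overline Q$ to the coordinates $a$ contains the open set $\{|a-a_0|_1<r\}$. Therefore
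\[
\dim(Z_0\cap\inte\mathcal B)\ge k(n-p)-m\ge k(n-2p).
\]
Choose a point of $Z_0\cap\inte\mathcal B$ near which $Z_0$ is a $C^2$ submanifold of at least this dimension. The orthogonal projector $P$ onto its tangent space has rank at least $k(n-2p)$, and $(PX)V_0=0$ for all $X$.

\emph{Step 3: the projector belongs to $\mathcal S_\ell$.} Computing $X\theta_\eps$ and following the path takes $K\le L+2kn$ operations. Let $u\in\R^{N+K}$ consist of the entries of $X$ and one variable for each result. The tests with nonzero result, the denominators and the arguments of logarithms impose strict sign conditions on coordinates of $u$. These define an open set $O$. Conditions on constant operands hold automatically, because $(X_0,0)$ follows the path. Let $f_\eps:O\to[0,\infty)$ be the sum of the following terms:
\begin{itemize}
\item for each operation, the squared difference between its variable and the operation applied to its operands;
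\item for each test with result zero, the square of the operand tested;
\item for each output, the squared difference between the operand returned and the corresponding entry of $F_\eps(X_0)$.
\end{itemize}
Then $f_\eps$ is smooth, and $Z_\eps$ is the projection of its zero set. Terms of the first kind involve at most three variables, and the others involve at most one. The Hessian of $f_\eps$ thus has at most $6K$ nonzero off-diagonal entries. Since $N+7K\le\ell$, Lemma~\ref{lem:proj} gives $P\in\mathcal S_\ell$. This contradicts the choice of $U$.
\end{proof}

\subsection{The Lower Bound over Several Windows}

\begin{theorem}\label{thm:low}
Let $n,m,p,k$ be as in~\eqref{eq:par}. There is $\eta_0>0$, depending only on $n$ and $m$, such that the following holds for all $J\ge1$, $T\ge100m$ and $0<\eta\le\eta_0$. An estimator with memory $m$ and cost $c$ satisfies
\begin{equation}\label{eq:low}
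c>\frac{\br(k,n,s)}{600\,k},\qquad\text{where}\quad
s=\begin{cases}\lceil p/J\rceil&\text{if it is exact},\\[2pt] \lceil p/(8J\log_2(2p))\rceil&\text{if it is halving}.\end{cases}
\end{equation}
\end{theorem}
\begin{proof}
Finitely many pairs $(s,L)$ satisfy the hypothesis of Proposition~\ref{pro:block}. Fix $\eps\in(0,1)$ that works for all of them, and set
\[
\gamma:=(\eps/n)^{2n},\qquad\eta_0:=\frac{2^{-p}\gamma}{8kn}.
\]
Since $n/p<24$, we have $T\ge100m\ge4kn$. If at least half of a window cycles through an orthonormal basis, then that window is $(4n)^{-1}$-exciting, and hence $\eta$-exciting. In particular, admissible data exist, so $c\ge n$.

Suppose that~\eqref{eq:low} fails, and let $L:=\lfloor8ck\rfloor$. Then $8(7L+15kn)\le568ck<\br(k,n,s)$, so Proposition~\ref{pro:block} applies. Let $u_1,\dots,u_p$ be an orthonormal basis of $U$, and fix an orthonormal basis of $U^\perp$. For a set $\Gamma\subset[-p^{-1/2},p^{-1/2}]$ of $r$ numbers, to be chosen later, let
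\[
\Theta_0:=\Big\{\sum_{i=1}^pa_iu_i:\ a_i\in\Gamma\Big\}.
\]
We construct nonempty sets $\Theta_j\subset\Theta_{j-1}$ and estimator states $\sigma_j$ such that
\begin{equation}\label{eq:count}
\#\Theta_j\ge(pr)^{-(s-1)}\,\#\Theta_{j-1},
\end{equation}
and such that, for every $\theta\in\Theta_j$, some $j$ windows of $\eta$-exciting data with parameter $\theta$ lead to the state $\sigma_j$ after the $j$th jump. Let $\sigma_0$ be the initial state, and suppose that $\Theta_{j-1}$ and $\sigma_{j-1}$ are constructed, where $j\le J$.

\emph{Step 1: reference data.} Starting from $\sigma_{j-1}$, we choose $\lfloor T/(2k)\rfloor$ successive blocks in $\mathcal B_0$, with zero outputs. Given the state at the start of a block, the next $k$ flow steps form one computation tree with inputs $(X,\mathbf y)$, in which the entries of $z$ are constants. Its outcome determines the state at the end of the block.

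If some input $(X,0)$ with $X\in\mathcal B_0$ visits more than $L$ internal nodes, choose that input and call the block \emph{expensive}. Otherwise call the block \emph{cheap}. In that case, cut the tree at depth $L$, give the new leaves zero outputs, and choose the block $X_0$ provided by Proposition~\ref{pro:block}. The input $(X_0,0)$ reaches a leaf of the original tree. Every input with the same outcome in the cut tree therefore leads to the same estimator state.

The reference data are consistent with every $\theta\in\Theta_{j-1}$. They can be preceded by the history of one such $\theta$ and completed to admissible data by cycling through an orthonormal basis. So the cost bound applies to them, and at most $T/(8k)$ blocks are expensive. At least $T/(2k)-1-T/(8k)\ge T/(4k)$ blocks are cheap. From these, select
\[
g:=\lfloor T/(4kn)\rfloor\ge T/(8kn)
\]
disjoint groups of $p$ blocks each.

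\emph{Step 2: inserting excitation.} Fix $\theta\in\Theta_{j-1}$ and one group. We build a list of $n$ vectors, beginning with the basis of $U^\perp$. As long as the orthogonal complement of the list has dimension at least $s$, choose $V$ with orthonormal columns in this complement, which lies in $U$. Replace the next block of the group by the input $(X,X\theta)$ of Proposition~\ref{pro:block}. One row of $X$ has distance at least $\eps$ from the span of the list, and we append it. This is done $p-s+1$ times. No replacement changes the state at any block boundary, so the replacements in all blocks and all groups are compatible.

Complete the list with $s-1$ of the vectors $u_i$, each at distance at least $p^{-1/2}$ from the span of its predecessors. This is possible because every unit vector of $U$ has a coordinate of absolute value at least $p^{-1/2}$. The $n$ vectors of the list have norm at most one. The sum of their outer products has determinant at least $\eps^{2p}p^{-p}$ and norm at most $n$, so it is at least $\gamma I$.

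Do this in every group. At least $2^{-p}g$ groups use the same set of $s-1$ indices $i$; call it $\mathcal I(\theta)$. Fill the rest of the window, which has at least $T/2$ samples, by cycling in a fixed order through the basis of $U^\perp$ and the vectors $u_i$ with $i\in\mathcal I(\theta)$. Use the outputs generated by $\theta$. Each of these vectors appears at least $\lfloor T/(2n)\rfloor\ge g$ times. Hence
\[
G_j\succeq\frac{2^{-p}g\gamma}{T}I\succeq\eta_0I .
\]

\emph{Step 3: merging the histories.} After the blocks, the state is that of the reference data, whatever $\theta$ is. The remaining samples depend on $\theta$ only through $\mathcal I(\theta)$ and the numbers $u_i^\top\theta$ for $i\in\mathcal I(\theta)$. There are at most $(pr)^{s-1}$ possibilities. Let $\Theta_j$ be a largest class of parameters that share one of them. All its elements lead to the same state before the jump, and hence to the same state $\sigma_j$ after it. This completes the construction.

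\emph{Step 4: counting.} All elements of $\Theta_J$ have admissible data that produce the same estimate $\hat\theta_J$. By~\eqref{eq:count},
\[
\#\Theta_J\ge r^p(pr)^{-J(s-1)} .
\]
In the exact case, $J(s-1)<p$. Thus $\#\Theta_J\ge2$ for large $r$, a contradiction.

In the halving case, take $\Gamma=\{\pm p^{-1/2}\}$. Then $\#\Theta_J\ge2^{7p/8}$. Any two elements of $\Theta_J$ are within distance one, so they differ in at most $p/4$ coordinates. The entropy bound for binomial sums gives $\#\Theta_J\le\sum_{i\le p/4}\binom pi\le2^{0.82p}$, again a contradiction.
\end{proof}

The data in this proof can be continued by exciting windows forever. Theorem~\ref{thm:low} therefore also bounds the convergence time of estimators that are designed for PE regressors.

\begin{theorem}\label{thm:law}
For $0\le\beta\le1$ and $\mu\ge2-\beta$,
\[
\chi(\mu,\beta)=\chi_{1/2}(\mu,\beta)=\omega(\mu-1,1,1-\beta)-\mu+1 .
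\]
In particular, $\chi(2,0)=\omega-1$, and $\chi(2,\beta)=1$ if and only if $\beta\ge1-\alpha$.
\end{theorem}
\begin{proof}
Write $\omega_*:=\omega(\mu-1,1,1-\beta)$. Clearly $\chi_{1/2}\le\chi$. Apply Theorem~\ref{thm:up} with $k=\lceil n^{\mu-1}\rceil$ and $s=\min\{n,\lceil2n/J\rceil\}$. The estimator is exact. Since $\mu-1\ge1-\beta$, we have $s=O(k)$, so the memory is $O(n^\mu)$. By symmetry, both products in~\eqref{eq:upcost} have exponent $\omega_*$, which is at least $\mu$. Hence $\chi\le\omega_*-\mu+1$.

Conversely, suppose that halving estimators with memory at most $Cn^\mu$ and cost at most $Cn^\tau$ exist for all $n,T,\eta$. We may assume that $C\ge1$ and, by adding unused states, that $m=\lceil Cn^\mu\rceil$. For $n\ge12$, apply Theorem~\ref{thm:low} with $T=100m$ and $\eta=\eta_0$. There $\lceil n^{\mu-1}\rceil\le k=O(n^{\mu-1})$ and $\lceil n^{1-\beta}\rceil=O(s\log n)$. Splitting the second factor into groups of $s$ columns gives
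\[
\br(\lceil n^{\mu-1}\rceil,n,\lceil n^{1-\beta}\rceil)\le O(\log n)\,\br(k,n,s)=O(n^{\tau+\mu-1}\log n).
\]
Thus $\tau\ge\omega_*-\mu+1$. The last claims follow from the definitions of $\omega$ and $\alpha$.
\end{proof}

\begin{remark}\label{rem:weak}
The constant $\eta_0$ is not explicit, and in the model of Definition~\ref{def:est} it has to be very small. Recall that $\eta\le1/n$ whenever admissible data exist. With $O(n\log(2/\eta))$ nodes, a tree can round $\phi_t$ to a grid whose mesh is a suitable fixed power of $\eta/2$. The logic variable can then decide for free whether to store the exact sample. Let $\widetilde G$ be the sum of the outer products of the rounded regressors stored so far. In the spirit of~\cite{CMP}, store a sample if this at least doubles $\det(\widetilde G+\eta I/8)$. Only $O(n\log(2/\eta))$ samples are stored. After an $\eta$-exciting window, $\widetilde G\succeq\eta I/8$, and the stored samples determine $\theta^*$. So Theorem~\ref{thm:low} says nothing about well conditioned windows. It does apply to every estimator in the model that is meant to work under excitation of unspecified level.
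\end{remark}

\begin{remark}
The lower bound is for deterministic estimators. A random projection tests whether a regressor lies in a known subspace with $O(n)$ operations, as in Freivalds' algorithm~\cite{Fr}. Randomized algorithms with nearly linear average cost on long streams are given in~\cite{JPW}.
\end{remark}

\section{Robustness to Measurement Noise}\label{sec:noise}

Combining equations from $J$ windows could amplify the noise exponentially in $J$. The choice of $V_j$ prevents this for the value of $s$ used in Theorem~\ref{thm:law}. The proof uses a determinant argument familiar from least squares~\cite{LW}.

\begin{proposition}\label{pro:noise}
Let $s=\min\{n,\lceil2n/J\rceil\}$, and suppose that the first $J$ windows are $\eta$-exciting. For every $\theta^*\in\R^n$ and every bounded $w$, the estimator $\mathcal H_s$ satisfies
\[
|\hat\theta_J-\theta^*|\le6J\eta^{-3}|w|_\infty .
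\]
\end{proposition}
\begin{proof}
The matrices $V_j,Y_j,M_j$ do not depend on $w$. We have $\eta\le1$, $|Y_j|\le1$ and $V_j^\top Y_j\succeq\eta I$. Set $\lambda:=\eta^4/(4J)$. We first show that
\begin{equation}\label{eq:MJ}
M_{J-1}\succeq\lambda(I-V_JV_J^\top).
\end{equation}
This is trivial if $s=n$, so assume that $sJ\ge2n$. If~\eqref{eq:MJ} fails, the $s$ smallest eigenvalues of $M_{J-1}$ are at most $\lambda$. By monotonicity, the same holds for $M_{j-1}$ for each $j\le J$. Thus $(M_{j-1}+\lambda I)^{-1}\succeq V_jV_j^\top/(2\lambda)$, and
\[
\frac{\det(M_j+\lambda I)}{\det(M_{j-1}+\lambda I)}=\det\big(I+Y_j^\top(M_{j-1}+\lambda I)^{-1}Y_j\big)\ge\Big(1+\frac{\eta^2}{2\lambda}\Big)^s .
\]
Multiplying over $j$ and using $M_J\preceq JI$ gives $(1+2J/\eta^2)^{2n}\le(1+4J^2/\eta^4)^n$, which is false. This proves~\eqref{eq:MJ}.

Write a unit vector as $x=V_Ja+x'$ with $V_J^\top x'=0$. If $|x'|\ge\eta/3$, then~\eqref{eq:MJ} gives $x^\top M_Jx\ge\lambda\eta^2/9$. Otherwise $|a|\ge2/3$, and $|Y_J^\top x|\ge\eta|a|-|x'|\ge\eta/3$. In both cases $x^\top M_Jx\ge\eta^6/(36J)$.

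Finally, $d_j=Y_j^\top\theta^*+e_j$ with $|e_j|\le|w|_\infty$. Let $\mathbf Y:=[Y_1\ \cdots\ Y_J]$, and let $e$ stack the vectors $e_j$. Then $M_J=\mathbf Y\mathbf Y^\top$ and $\hat\theta_J-\theta^*=M_J^{-1}\mathbf Ye$. The result follows from $|M_J^{-1}\mathbf Y|\le6\sqrt J\eta^{-3}$ and $|e|\le\sqrt J|w|_\infty$.
\end{proof}

If $\hat\theta_J$ is held after the $J$th jump, this bound remains valid for all later times without further excitation.

\section{Examples}\label{sec:ex}

\subsection{A Gradient Flow with a Reset}
Consider a sampled version of the estimator of~\cite{SJS} in which the two gains are $1$ and $0$. Starting from $\theta=0$ and $\Phi=I$, it runs
\[
\theta\leftarrow\theta-\phi_t(\phi_t^\top\theta-y_t),\qquad\Phi\leftarrow\Phi-\phi_t(\phi_t^\top\Phi).
\]
After an exciting window, $|\Phi|<1$, and the jump to $(I-\Phi)^{-1}\theta$ is exact. The first recursion costs $O(n)$ per sample and the second costs $O(n^2)$. By Theorem~\ref{thm:law}, the best exponent for this task with quadratic memory is $\omega-1$. No deterministic redesign that works at all excitation levels can lower it by moving more work to the jump.

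\subsection{Scalability}
With classical arithmetic, the flow~\eqref{eq:flow} takes about $4ns$ operations. For $n=5000$, $J=100$ and $s=50$, this is about $10^6$ operations per sample, against about $10^8$ for the recursion for $\Phi$.

The exponents in~\eqref{eq:law} are asymptotic and rely on fast matrix multiplication. Extending the bound $\omega\le9/4$ of~\cite{OAI}, Uzna\'nski~\cite{Uz} obtains, for $a\ge b\ge c\ge0$,
\begin{equation}\label{eq:uz}
\omega(a,b,c)\le\begin{cases}a+b&\text{if }c(a+b)\le ab,\\ (ab+bc+ca)^2/(4abc)&\text{otherwise};\end{cases}
\end{equation}
see also~\cite[Theorem~1.2]{ABZ}. Together with Theorem~\ref{thm:law}, this gives $\chi(\mu,\beta)=1$ whenever $\mu\ge1$ and $1/\mu\le\beta\le1$. Thus $n^{1/\mu}$ windows suffice for nearly linear cost with memory $O(n^\mu)$. Table~\ref{tab} lists some values.

According to~\cite{Thin}, Vassilevska Williams has derived the matching bound $\alpha\le1/2$ from a lower bound argument of OpenAI. We rely on that report only for the following consequence. With quadratic memory, the cost exponent is one for $\beta\ge1/2$, and it is strictly larger than one for every $\beta<1/2$.

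\begin{table}[ht]
\centering
\caption{Optimal exponent of the cost per sample}\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
Memory & Exciting windows & Exponent (Theorem~\ref{thm:law}) & Value using~\eqref{eq:uz}\\
\hline
$O(n)$ & $n$ & $1$ & $1$\\
$O(n^2)$ & $1$ & $\omega-1$ & $\le5/4$\\
$O(n^2)$ & $n^{1/4}$ & $\omega(1,1,3/4)-1$ & $\le13/12$\\
$O(n^2)$ & $n^{1/2}$ & $\omega(1,1,1/2)-1$ & $1$\\
$O(n^3)$ & $1$ & $\omega(2,1,1)-2$ & $\le9/8$\\
$O(n^3)$ & $n^{1/3}$ & $\omega(2,1,2/3)-2$ & $1$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
For deterministic sampled estimators that must handle every window length and excitation level, we have identified the optimal exponent of the cost per sample with memory $O(n^\mu)$ and $\lceil n^\beta\rceil$ exciting windows, when $0\le\beta\le1$ and $\mu+\beta\ge2$. It is given by rectangular matrix multiplication, even when jumps are free and the uncertainty only has to be halved. A simple hybrid estimator attains it with a polynomial noise gain. It remains open whether a similar lower bound holds for well conditioned windows when the arithmetic has finite precision and the logic is also charged.

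\section{Appendix: Auxiliary Results}

The first lemma is a standard consequence of o-minimality.

\begin{lemma}\label{lem:omin}
Let $Q$ be a box, and let $h$ be a definable vector valued map on $Q\times(0,\eps_0)$.
\begin{itemize}
\item[(i)] For each finite definable partition of $Q\times(0,\eps_0)$, there are a box $Q'\subset Q$ and $\eps_1>0$ such that $Q'\times(0,\eps_1)$ lies in one part and $h$ is $C^1$ on it.
\item[(ii)] If moreover $h(x,\eps)\to0$ as $\eps\to0$ for every $x$, then $D_xh(x,\eps)\to0$ for some $x\in Q'$.
\end{itemize}
\end{lemma}
\begin{proof}
For (i), take a $C^1$ cell decomposition adapted to the partition and to $h$, with $\eps$ as the last coordinate. Over an open cell in $Q$, the lowest cell in $Q\times(0,\eps_0)$ has the form $\{0<\eps<\xi(x)\}$, with $\xi$ continuous and positive. Take a box on which $\xi$ is bounded away from zero.

For (ii), each entry $\partial_ah_b(x,\eps)$ has a limit $\lambda(x)\in[-\infty,\infty]$, and $\lambda$ is definable. Suppose that $\{\lambda\ne0\}$ has interior. After a change of sign if needed, cell decomposition gives $\delta>0$ and a box on which $\lambda>\delta$. Apply (i) over this box to the partition defined by the inequality $\partial_ah_b>\delta$. The resulting product set must lie in the part where the inequality holds. Take two points of its base that differ only in coordinate $a$. By the mean value theorem, the difference of the values of $h_b$ at these points stays away from zero as $\eps\to0$, a contradiction. So, for each entry, the definable set $\{\lambda\ne0\}$ has smaller dimension than $Q'$. Finitely many such sets do not cover $Q'$.
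\end{proof}

The second lemma deals with real equations, such as sums of squares, whose gradients do not describe the tangent space of their zero set. We approximate the nearest point map by a penalty method instead.

\begin{lemma}\label{lem:proj}
Let $N\le\nu\le\ell$, and let $O\subset\R^\nu$ be defined by strict sign conditions on the coordinates $u_i$, $i\in\mathcal I$. Let $f_\eps:O\to[0,\infty)$, $0<\eps<\eps_0$, be a definable family of $C^2$ functions whose Hessians have at most $\ell-\nu$ nonzero off-diagonal entries. Suppose that the sets $Z_\eps:=\{\iota^\top u:u\in O,\ f_\eps(u)=0\}\subset\R^N$ are nonempty, and define $Z_0$ by~\eqref{eq:Z0}. If $Z_0$ is a $C^2$ submanifold near $x_0\in Z_0$, then the orthogonal projector onto its tangent space at $x_0$ belongs to $\mathcal S_\ell$.
\end{lemma}
\begin{proof}
The set $Z_0$ is closed and definable. By the tubular neighborhood theorem, the nearest point map $\pi$ onto $Z_0$ is single valued and $C^1$ on a box $Q$ around $x_0$, and $D\pi(x_0)$ is the projector in question. The map $\pi$ is definable. Since $\mathcal S_\ell$ is closed, it suffices to find in every box contained in $Q$ a point $x$ with $D\pi(x)\in\mathcal S_\ell$.

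The function $B(u):=|u|^2+\sum_{i\in\mathcal I}u_i^{-2}$ has compact sublevel sets in $O$. For $a,b>0$ and $x\in Q$, the function
\[
E(u):=\tfrac12|\iota^\top u-x|^2+aB(u)+bf_\eps(u)
\]
therefore attains its minimum on $O$. We claim that, for each $\eps$, there are $a,b>0$ such that, for all $x\in Q$, every minimizer satisfies
\begin{equation}\label{eq:pen}
|\iota^\top u-x|\le\dist(x,Z_\eps)+2\eps,\qquad\dist(\iota^\top u,Z_\eps)\le\eps .
\end{equation}
Since $Q$ is bounded, there are finitely many zeros $u^{(l)}$ of $f_\eps$ with $\min_l|\iota^\top u^{(l)}-x|\le\dist(x,Z_\eps)+\eps$ for all $x\in Q$. Choose $a$ such that $aB(u^{(l)})\le\eps^2/2$ for all $l$. Then
\[
\min E\le\tfrac12(\dist(x,Z_\eps)+2\eps)^2\le C_\eps ,
\]
where $C_\eps$ does not depend on $x$ or $b$. This proves the first inequality. It also shows that all minimizers lie in the compact set $\{B\le C_\eps/a\}$ and satisfy $f_\eps\le C_\eps/b$. For large $b$, all such points are within $\eps$ of a zero of $f_\eps$, which proves the claim.

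Choose $a(\eps)$, $b(\eps)$ and a minimizer $u(x,\eps)$ definably. Since $\dist(\pi(x),Z_\eps)\to0$, we have $\limsup_{\eps\to0}\dist(x,Z_\eps)\le|x-\pi(x)|$. By~\eqref{eq:pen}, the points $\iota^\top u(x,\eps)$ stay bounded as $\eps\to0$, and each cluster point lies in $Z_0$ within distance $|x-\pi(x)|$ of $x$. Hence $\iota^\top u(x,\eps)\to\pi(x)$.

In any box contained in $Q$, apply Lemma~\ref{lem:omin}(i) to $u$, and then Lemma~\ref{lem:omin}(ii) to $\iota^\top u-\pi$. We obtain a point $x$ near which $u(\cdot,\eps)$ is $C^1$ for all small $\eps$, and at which $W_\eps:=D_xu(x,\eps)$ satisfies $\iota^\top W_\eps\to D\pi(x)$. Differentiating $\nabla_uE=0$ with respect to $x$ gives
\[
HW_\eps=\iota,\qquad H:=\nabla_u^2E(u(x,\eps))\succeq0 .
\]
Only $f_\eps$ contributes off-diagonal entries to $H$. So, for $\delta>0$, the matrix $H+\delta I$ is invertible and has at most $\ell$ nonzero entries. As $\delta\to0$,
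\[
\iota^\top(H+\delta I)^{-1}\iota=W_\eps^\top H(H+\delta I)^{-1}HW_\eps\ \longrightarrow\ W_\eps^\top HW_\eps=\iota^\top W_\eps .
\]
Thus $\iota^\top W_\eps\in\mathcal S_\ell$, and letting $\eps\to0$ gives $D\pi(x)\in\mathcal S_\ell$.
\end{proof}

\end{document}
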